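\documentclass[10pt, journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ef}{e_{\mathrm{f}}}
\newcommand{\hmati}{h_{\mathrm{mati}}}
\newcommand{\hmad}{h_{\mathrm{mad}}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Ren--Xiong Tracking Criterion for Networked and Quantized Control Systems with Small Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper revisits the input-to-state stability (ISS) theorem of Ren and Xiong for tracking in nonlinear networked and quantized control systems whose delays do not exceed the transmission intervals. The theorem assumes Lyapunov inequalities for the closed loop and the protocol, together with Riccati-type bounds on the transmission intervals and delays. In the original proof, the Lyapunov function may grow at every jump, and the increments have to be estimated and summed. We subtract a threshold from the protocol function and keep the positive part. The resulting Lyapunov function does not grow at any jump, so the theorem follows from one scalar differential inequality. Under the same assumptions, the proof also shows that the slack parameters in the timing conditions may be zero, and that the ISS gain can be chosen independently of the minimum transmission interval. If a packet is in transit at the initial time, then its stored content counts as part of the initial state, and we show that this is unavoidable. Finally, a scalar example illustrates the result.
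\end{abstract}

\begin{IEEEkeywords}
Hybrid systems, input-to-state stability, Lyapunov functions, networked control systems, tracking control.
\end{IEEEkeywords}

\section{Introduction}
\label{sec-introduction}

When a feedback loop is closed over a shared digital network, its signals are sampled irregularly, quantized, scheduled and delayed. In the emulation approach to such networked control systems (NCSs), the controller is designed without the network, and one then asks how fast the network has to be; see \cite{Nesic2004}. A Lyapunov function weighted by the solution of a scalar Riccati equation was used in \cite{Carnevale2007} to bound the maximally allowable transmission interval (MATI). This construction was extended in \cite{Heemels2010} to obtain a tradeoff between the MATI and the maximally allowable delay (MAD). Quantization was brought into the emulation framework in \cite{Nesic2009}, and a more general Lyapunov construction was given in \cite{Heijmans2018}.

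Tracking control raises a further difficulty, because the network-induced error $\ef$ on the feedforward input does not vanish in general. The natural goal is therefore input-to-state stability (ISS) with respect to this error. Results of this kind were obtained in \cite{Wouw2010} for sampled-data systems and in \cite{Postoyan2014} for nonlinear NCSs. Ren and Xiong \cite[Theorem 1]{Ren2019} treated nonlinear networked and quantized control systems (NQCSs) with small delays, that is, delays not exceeding the transmission intervals. An event-triggered version appears in \cite{Ren2021}. The proof in \cite{Ren2019} uses a function of the form $V+pW^{2}$, where $V$ describes the closed loop, $W$ describes the protocol, and $p$ is the Riccati weight. Since $\ef$ perturbs $W$ at transmissions and at updates, this function may grow at both kinds of jumps. Each increment is estimated by Young's inequality at the price of a slack parameter. The increments are then summed in a geometric series, which relies on a minimum transmission interval $\varepsilon>0$.

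In this paper, we prove the theorem of \cite{Ren2019}, under its Lyapunov assumptions and timing conditions, without these steps. This is our first contribution. We replace $W$ by $\max\{W-k, 0\}$, where the threshold $k$ takes one value while a packet is in transit and another value otherwise. The two values are chosen so that the perturbations cancel exactly at both jumps. No increments remain to be estimated or summed, and it suffices to integrate one differential inequality. As in the proof in \cite{Ren2019}, a packet already in transit at the initial time is counted in the initial state; see Remark \ref{rmk-initial}.

Our second contribution consists of two improvements that need no further argument. The slack parameters, which are positive in \cite{Ren2019}, may be zero. The timing conditions then take the form used in \cite{Heemels2010} for unperturbed protocols. In addition, the ISS gain does not depend on $\varepsilon$, whereas the gain obtained in \cite{Ren2019} diverges as $\varepsilon\rightarrow0$; see \cite[Proposition 1 and Remark 9]{Ren2019}.

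Several ingredients are borrowed. The Riccati weight and the completion of the square along flows come from \cite{Carnevale2007, Heemels2010}. Truncation at a level determined by the data is Stampacchia's device, and it has been used for ISS of partial differential equations by Zheng and Zhu; see \cite{Zheng2026}. Related dead zones appear in adaptive control \cite{Karafyllis2023}. It is also standard to deduce ISS from dissipation along flows and nonincrease at jumps; see, e.g., \cite[Proposition 1]{Scheres2022}. What we add is the pair of thresholds that brings the perturbed protocol into this situation. No stability result from these works is invoked.

The remainder of the paper has five sections. Section \ref{sec-preliminaries} fixes the notation, and Section \ref{sec-problem} recalls the hybrid model. The theorem is stated and proved in Section \ref{sec-main}. Section \ref{sec-example} contains the example, and Section \ref{sec-conclusion} concludes.

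\section{Preliminaries}
\label{sec-preliminaries}

We write $\mathbb{R}_{\geq0}:=[0, \infty)$ and $\mathbb{N}:=\{0, 1, \ldots\}$. The Euclidean norm is $|\cdot|$, and $(x, y)$ is the vector obtained by stacking $x$ and $y$. The class $\mathcal{K}_{\infty}$ consists of the increasing homeomorphisms of $\mathbb{R}_{\geq0}$. A function $\beta(v, t, j)$ is of class $\mathcal{KLL}$ if it is continuous and strictly increasing in $v$, vanishes at $v=0$, and decreases to zero in each of $t$ and $j$.

Solutions of hybrid systems are understood as in \cite{Cai2009}. They are parametrized by the elapsed time $t$ and the number of jumps $j$, and they are locally absolutely continuous in $t$. The superscript $+$ marks a value just after a jump. For a signal $w$, the norm $\|w\|_{(t, j)}$ is the least number that bounds $|w|$, up to the hybrid time $(t, j)$, almost everywhere during flows and at every point from which a jump occurs.

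As usual, gradient inequalities that hold almost everywhere are applied along solutions. The precise fact is the following. Let $S:\mathbb{R}^{n}\rightarrow\mathbb{R}$ be locally Lipschitz, let $F$ and $r$ be continuous, and let $\langle\nabla S, F\rangle\leq r$ almost everywhere. Then
\begin{equation}
\label{eqn-chain}
\tfrac{d}{dt}S(y(t))\leq r(y(t))
\end{equation}
at each $t$ where this derivative exists and $\dot{y}(t)=F(y(t))$. This holds because the generalized gradient of $S$ is the convex hull of the limits of gradients taken outside any prescribed null set, and its support function dominates the directional derivatives of $S$ \cite[Theorem 2.5.1 and Proposition 2.1.2]{Clarke1990}.

\section{Problem Formulation}
\label{sec-problem}

In this section, we recall the hybrid model of \cite[Section IV]{Ren2019}. The vector $x=(\eta, x_{\mathrm{c}}, x_{\mathrm{r}})$ collects the tracking error, the controller state and the reference state. The network-induced error is $e=(e_{1}, \ef)$, where $e_{1}$ belongs to the feedback signals and $\ef$ to the feedforward input. With the vector $\mu$ of quantization parameters, put $\zeta:=(e, \mu)$. The memory $m$, written $(m_{1}, m_{2})$ in \cite{Ren2019}, stores the correction to be added to $\zeta$ when a packet arrives. The timer $\tau$ measures the time since the last transmission, and $c\in\mathbb{N}$ counts the transmissions. The variable $b\in\{0, 1\}$ equals $1$ while a packet is in transit.

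Let $0\leq\hmad\leq\hmati$ and $0<\varepsilon<\hmati$. The state $\mathfrak{X}:=(x, \zeta, m, \tau, c, b)$ lies in the set where either $b=0$ and $\tau\in[0, \hmati]$, or $b=1$ and $\tau\in[0, \hmad]$. In this set it flows according to
\begin{equation}
\label{eqn-flow}
\begin{gathered}
\dot{x}=f(x, e), \quad \dot{\zeta}=g(x, \zeta), \\
\dot{m}=0, \quad \dot{\tau}=1, \quad \dot{c}=0, \quad \dot{b}=0,
\end{gathered}
\end{equation}
where $f$ and $g$ are continuous. A \emph{transmission} may occur if $b=0$ and $\tau\geq\varepsilon$, and it is given by
\begin{equation}
\label{eqn-transmission}
\mathfrak{X}^{+}=(x, \zeta, h(c, x, \zeta)-\zeta, 0, c+1, 1).
\end{equation}
Here $h$ represents the scheduling protocol and the quantizer. An \emph{update} may occur if $b=1$, and it is given by
\begin{equation}
\label{eqn-update}
\mathfrak{X}^{+}=(x, \zeta+m, -\zeta-m, \tau, c, 0).
\end{equation}
The problem is to bound $(x, e, \mu)$ by a decaying function of the initial state plus a function of the norm of $\ef$. Since the model is autonomous, we take $(0, 0)$ as the initial hybrid time.

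\section{Stability Analysis}
\label{sec-main}

In this section, we state the hypotheses and prove the ISS estimate. The following assumptions are Assumptions 4--6 of \cite{Ren2019} in the present notation. The first two concern the $\zeta$-subsystem, and the third concerns the $x$-subsystem.

\begin{assumption}
\label{asn-1}
There are a nonnegative function $W(\zeta, m, c, b)$, locally Lipschitz in $(\zeta, m)$, functions $\alpha_{1W}, \ldots, \alpha_{4W}\in\mathcal{K}_{\infty}$ and $\lambda\in[0, 1)$ such that, for all values of the arguments,
\begin{align}
\label{eqn-Wbound}
&\alpha_{1W}(|(\zeta, m)|)\leq W(\zeta, m, c, b)\leq\alpha_{2W}(|(\zeta, m)|), \\
\label{eqn-Wtrans}
&W(\zeta, h(c, x, \zeta)-\zeta, c+1, 1) \nonumber\\
&\qquad\leq\lambda W(\zeta, m, c, 0)+\alpha_{3W}(|\ef|), \\
\label{eqn-Wupdate}
&W(\zeta+m, -\zeta-m, c, 0) \nonumber\\
&\qquad\leq W(\zeta, m, c, 1)+\alpha_{4W}(|\ef|).
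\end{align}
\end{assumption}

\begin{assumption}
\label{asn-2}
For $b\in\{0, 1\}$, there are a continuous function $H_{b}\geq0$, a constant $L_{b}\geq0$ and $\sigma_{bW}\in\mathcal{K}_{\infty}$ such that, for all $(x, m, c)$ and almost all $\zeta$,
\begin{equation}
\label{eqn-Wflow}
\langle\nabla_{\zeta}W, g(x, \zeta)\rangle\leq L_{b}W+H_{b}(x)+\sigma_{bW}(|\ef|).
\end{equation}
\end{assumption}

\begin{assumption}
\label{asn-3}
There are a locally Lipschitz function $V$, functions $\alpha_{1V}, \alpha_{2V}, \sigma_{bV}\in\mathcal{K}_{\infty}$ and constants $\rho_{b}, \theta_{b}, \gamma_{b}>0$, $b\in\{0, 1\}$, such that
\begin{equation}
\label{eqn-Vbound}
\alpha_{1V}(|x|)\leq V(x)\leq\alpha_{2V}(|x|)
\end{equation}
for all $x$, and such that, for all $(\zeta, m, c, b)$ and almost all $x$,
\begin{align}
\label{eqn-Vflow}
\langle\nabla V(x), f(x, e)\rangle&\leq-\rho_{b}V(x)-H^{2}_{b}(x) \nonumber\\
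&\quad+(\gamma^{2}_{b}-\theta_{b})W^{2}+\sigma_{bV}(|\ef|).
\end{align}
\end{assumption}

The MATI and the MAD are constrained through the equations
\begin{equation}
\label{eqn-riccati}
\dot{\phi}_{b}=-2L_{b}\phi_{b}-\gamma_{b}[(1+\varrho_{b})\phi^{2}_{b}+1], \quad b\in\{0, 1\}.
\end{equation}
In \cite{Ren2019}, it is required that $1<\phi_{b}(0)<\lambda^{-1}$ and $0<\varrho_{b}<\lambda^{-2}\phi_{b}^{-2}(0)-1$. We drop these restrictions and allow any $\varrho_{b}\geq0$.

\begin{theorem}
\label{thm-1}
Let the system \eqref{eqn-flow}--\eqref{eqn-update} satisfy Assumptions \ref{asn-1}--\ref{asn-3}. Suppose that, for some $\varrho_{0}, \varrho_{1}\geq0$, the equations \eqref{eqn-riccati} have solutions with $\phi_{1}(0)>0$, $\phi_{0}(\hmati)>0$ and
\begin{subequations}
\label{eqn-timing}
\begin{align}
\label{eqn-timing-1}
\gamma_{0}\phi_{0}(\tau)&\geq(1+\varrho_{1})\lambda^{2}\gamma_{1}\phi_{1}(0), && \tau\in[0, \hmati], \\
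\label{eqn-timing-2}
\gamma_{1}\phi_{1}(\tau)&\geq(1+\varrho_{0})\gamma_{0}\phi_{0}(\tau), && \tau\in[0, \hmad].
\end{align}
\end{subequations}
Then there are $\beta\in\mathcal{KLL}$ and $\varphi\in\mathcal{K}_{\infty}$, with $\varphi$ independent of $\varepsilon$, such that every solution satisfies
\begin{equation}
\label{eqn-iss}
|(x, e, \mu)(t, j)|\leq\beta(r_{0}, t, j)+\varphi(\|\ef\|_{(t, j)})
\end{equation}
on its domain. Here $r_{0}:=|(x, e, \mu)(0, 0)|$ if $b(0, 0)=0$, and $r_{0}:=|(x, e, \mu, m)(0, 0)|$ if $b(0, 0)=1$.
\end{theorem}

\begin{IEEEproof}
Put $p_{b}:=\gamma_{b}\phi_{b}$. By \eqref{eqn-timing}, both weights are nonnegative, and by \eqref{eqn-riccati},
\begin{equation}
\label{eqn-p}
\dot{p}_{b}\leq-2L_{b}p_{b}-p_{b}^{2}-\gamma_{b}^{2}<0.
\end{equation}
Together with \eqref{eqn-timing-2}, this gives $0<p_{0}(\hmati)\leq p_{b}(\tau)\leq P:=p_{1}(0)$ along every solution.

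Let $\sigma\in\mathcal{K}_{\infty}$ be the maximum of $\alpha_{3W}$, $\alpha_{4W}$, $\sigma_{bW}$ and $\sqrt{\sigma_{bV}}$, $b\in\{0, 1\}$. Fix a solution and a point $(t, j)$ of its domain, and put $\delta:=\sigma(\|\ef\|_{(t, j)})$. Up to $(t, j)$, the last terms of \eqref{eqn-Wtrans}--\eqref{eqn-Wflow} may be replaced by the constant $\delta$, and the last term of \eqref{eqn-Vflow} by $\delta^{2}$. Define two thresholds by
\begin{equation}
\label{eqn-k}
k_{1}=\lambda k_{0}+\delta, \qquad k_{0}=k_{1}+\delta,
\end{equation}
so that $0\leq k_{1}\leq k_{0}=2\delta/(1-\lambda)$, and set
\begin{equation*}
Z:=\max\{W-k_{b}, 0\}, \qquad U:=V+p_{b}(\tau)Z^{2}.
\end{equation*}
Note that $0\leq Z\leq W\leq Z+k_{0}$.

\emph{Jumps.} Subtract the equations \eqref{eqn-k} from \eqref{eqn-Wtrans} and \eqref{eqn-Wupdate}, respectively, and take positive parts. This gives $Z^{+}\leq\lambda Z$ at a transmission and $Z^{+}\leq Z$ at an update. By \eqref{eqn-timing}, we have $\lambda^{2}p_{1}(0)\leq p_{0}(\tau)$ in the first case and $p_{0}(\tau)\leq p_{1}(\tau)$ in the second. Since $x$ does not jump, $U^{+}\leq U$ in both cases.

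\emph{Flows.} Almost everywhere, $\frac{d}{dt}Z^{2}=2Z\dot{W}$. Moreover, $\dot{W}$ and $\dot{V}$ obey the bounds \eqref{eqn-Wflow} and \eqref{eqn-Vflow}, by \eqref{eqn-chain} with the remaining variables frozen. Using \eqref{eqn-p}, we obtain
\begin{align*}
\dot{U}&\leq-\rho_{b}V-H_{b}^{2}+(\gamma_{b}^{2}-\theta_{b})W^{2}+\delta^{2} \\
&\quad+2p_{b}Z(L_{b}W+H_{b}+\delta)-(2L_{b}p_{b}+p_{b}^{2}+\gamma_{b}^{2})Z^{2} \\
&=-\rho_{b}V-\theta_{b}W^{2}-(H_{b}-p_{b}Z)^{2}+\delta^{2} \\
&\quad+(W-Z)[\gamma_{b}^{2}(W+Z)+2L_{b}p_{b}Z]+2p_{b}Z\delta \\
&\leq-\rho_{b}V-\theta_{b}W^{2}+2M\delta W+\delta^{2},
\end{align*}
where $M:=P+2\max_{b}(\gamma_{b}^{2}+L_{b}P)/(1-\lambda)$. Since $2M\delta W\leq\theta_{b}W^{2}/2+2M^{2}\delta^{2}/\theta_{b}$ and $U\leq V+PW^{2}$, it follows that
\begin{equation*}
\dot{U}\leq-\kappa(U-N\delta^{2}),
\end{equation*}
where $\kappa:=\min_{b}\min\{\rho_{b}, \theta_{b}/(2P)\}$ and $N:=\max_{b}(1+2M^{2}/\theta_{b})/\kappa$.

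\emph{Conclusion.} With $s$ denoting the running time, $\exp(\kappa s)(U-N\delta^{2})$ increases neither along flows nor at jumps. Hence $U(t, j)\leq\exp(-\kappa t)U(0, 0)+N\delta^{2}$. Put $E:=V+W^{2}$ and $K:=\max\{1, P, 2/p_{0}(\hmati)\}$. Then $U\leq KE$ and $E\leq KU+2k_{0}^{2}$, so
\begin{equation}
\label{eqn-E}
E(t, j)\leq K^{2}\exp(-\kappa t)E(0, 0)+\bar{N}\delta^{2},
\end{equation}
where $\bar{N}:=KN+8/(1-\lambda)^{2}$. The constants $K$, $\kappa$ and $\bar{N}$ do not depend on the solution, on $(t, j)$ or on $\varepsilon$.

It remains to write \eqref{eqn-E} in the form \eqref{eqn-iss}. By \eqref{eqn-Wbound} and \eqref{eqn-Vbound},
\begin{equation}
\label{eqn-sandwich}
\alpha_{1}(|(x, \zeta)|)\leq E\leq\alpha_{2}(|(x, \zeta, m)|),
\end{equation}
with $\alpha_{1}(v):=\min\{\alpha_{1V}(v/2), \alpha^{2}_{1W}(v/2)\}$ and $\alpha_{2}:=\alpha_{2V}+\alpha_{2W}^{2}$. If $b(0, 0)=0$, then $m$ is overwritten before it affects any other variable, so we may assume that $m(0, 0)=0$. Thus $E(0, 0)\leq\alpha_{2}(r_{0})$ in all cases. Transmissions alternate with updates and are at least $\varepsilon$ apart, so $j\leq2t/\varepsilon+3$, that is, $t\geq t/2+\varepsilon(j-3)/4$. Therefore \eqref{eqn-iss} holds with
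\begin{align*}
\beta(v, t, j)&:=\alpha_{1}^{-1}\Big(2K^{2}\exp\big(-\tfrac{\kappa t}{2}-\tfrac{\kappa\varepsilon(j-3)}{4}\big)\alpha_{2}(v)\Big), \\
\varphi(v)&:=\alpha_{1}^{-1}\big(2\bar{N}\sigma^{2}(v)\big),
\end{align*}
and $\varphi$ does not involve $\varepsilon$.
\end{IEEEproof}

\begin{remark}
\label{rmk-initial}
The estimate displayed in \cite[Theorem 1]{Ren2019} omits $m$ from the initial state, although the bound derived in its proof contains the whole initial state. If no packet is in transit initially, then \eqref{eqn-iss} is exactly the displayed estimate. If $b(0, 0)=1$, then $m$ cannot be omitted. Indeed, fix all initial values except the block of $m$ that corresponds to $e_{1}$, and let an update occur at once. As this block grows, $|e_{1}(0, 1)|$ tends to infinity, while $(x, e, \mu)(0, 0)$ and $\|\ef\|_{(0, 1)}$ stay fixed.
\hfill $\square$
\end{remark}

\begin{remark}
\label{rmk-comparison}
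The thresholds \eqref{eqn-k} form the periodic orbit of the worst-case jump maps $w\mapsto\lambda w+\delta$ and $w\mapsto w+\delta$, applied alternately. This is why the excess of $W$ over them behaves at jumps as if there were no perturbation. In \cite{Ren2019}, the inequalities \eqref{eqn-Wtrans} and \eqref{eqn-Wupdate} are squared directly. The cross terms then require the factors $1+\varrho_{b}>1$ in \eqref{eqn-timing}, and the summation of the increments puts a factor of order $1/\varepsilon$, for small $\varepsilon$, into the bound on the Lyapunov function. In the proof above, the parameters $\varrho_{b}$ are discarded, and $\varepsilon$ serves only to turn decay in $t$ into decay in $j$.
\hfill $\square$
\end{remark}

In tracking problems, $V$ and $W$ often control only part of the state; see \cite[Sections VI and VII]{Ren2019} and \cite{Ren2021}. The bounds \eqref{eqn-Wbound} and \eqref{eqn-Vbound} were not used to derive \eqref{eqn-E}, apart from the nonnegativity of $V$ and $W$. Replacing \eqref{eqn-sandwich} in the proof thus gives the following corollary.

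\begin{corollary}
\label{cor-1}
Let the hypotheses of Theorem \ref{thm-1} hold, with \eqref{eqn-Wbound} and \eqref{eqn-Vbound} replaced by $V, W\geq0$ and
\begin{equation*}
\alpha_{1}(|(\eta, e_{1}, \mu)|)\leq V+W^{2}\leq\alpha_{2}(|(x, \zeta, m)|)
\end{equation*}
for some $\alpha_{1}, \alpha_{2}\in\mathcal{K}_{\infty}$. Then \eqref{eqn-iss} holds with $|(\eta, e_{1}, \mu)(t, j)|$ on the left-hand side. If $\alpha_{1}$ and $\alpha_{2}$ are multiples of $v^{2}$, then $\beta$ is linear in $r_{0}$ and decays exponentially in $t$ and $j$.
\end{corollary}

\section{Illustrative Example}
\label{sec-example}

In this section, Theorem \ref{thm-1} is applied with $\varrho_{0}=\varrho_{1}=0$. Consider an integrator under held unit feedback with a constant feedforward error. Thus $x\in\mathbb{R}$, $\zeta=(e_{1}, \ef, \mu)\in\mathbb{R}^{3}$ and
\begin{equation*}
\dot{x}=-(x+e_{1})+\ef, \quad \dot{e}_{1}=-\dot{x}, \quad \dot{e}_{\mathrm{f}}=\dot{\mu}=0.
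\end{equation*}
Let $h(c, x, \zeta)=(\epsilon(x, \mu), \ef, \mu/4)$, where the quantization error satisfies $|\epsilon(x, \mu)|\leq|\mu|/4$. Take $V:=2x^{2}$ and, following the construction in \cite{Heemels2010},
\begin{equation*}
W:=\max\{2^{-b}|\zeta|, |\zeta+m|\}.
\end{equation*}

We first check the assumptions. We have $|(\zeta, m)|/4\leq W\leq2|(\zeta, m)|$ and $|h|\leq|\zeta|/2+|\ef|$, so Assumption \ref{asn-1} holds with $\lambda=1/2$ and $\alpha_{3W}(v)=\alpha_{4W}(v)=v$. Moreover, $|\nabla_{\zeta}W|\leq1$ almost everywhere, $|e_{1}|\leq2^{b}W$, and
\begin{align*}
|g|&\leq|x|+|e_{1}|+|\ef|, \\
\langle\nabla V, f\rangle&\leq-V/4-x^{2}+2e_{1}^{2}+8\ef^{2}.
\end{align*}
Hence Assumptions \ref{asn-2} and \ref{asn-3} hold with $H_{b}(x)=|x|$, $L_{b}=\gamma_{b}=3\cdot2^{b-1}$, $\theta_{b}=4^{b-1}$, $\rho_{b}=1/4$, $\sigma_{bW}(v)=v$ and $\sigma_{bV}(v)=8v^{2}$.

For $\varrho_{b}=0$, equation \eqref{eqn-riccati} becomes $\dot{p}_{b}=-(p_{b}+\gamma_{b})^{2}$, which is solved by
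\begin{equation*}
p_{0}(\tau)=\frac{4}{1+4\tau}-\frac{3}{2}, \qquad p_{1}(\tau)=\frac{7}{1+7\tau}-3.
\end{equation*}
Condition \eqref{eqn-timing-1} reads $\hmati\leq0.15$, and \eqref{eqn-timing-2} reads $(1+4\hmad)(1+7\hmad)\leq2$. Theorem \ref{thm-1} therefore applies with $\hmati=0.15$ and $\hmad=0.075$, and a single linear gain $\varphi$ serves for all $\varepsilon\in(0, 0.15)$. With the same constants and initial weights, any positive $\varrho_{0}, \varrho_{1}$ would violate \eqref{eqn-timing-1} at $\tau=0.15$.

The untruncated function $V+p_{b}W^{2}$ does grow at jumps here. At a transmission from $\zeta=-m=(0, 1, 0)$, the value $W=1$ is unchanged, while the weight rises from $p_{0}(\tau)\leq5/2$ to $p_{1}(0)=4$.

\section{Conclusions}
\label{sec-conclusion}

The ISS theorem of Ren and Xiong for NQCSs with small delays was proved by truncating the protocol function at two thresholds. The truncation removed the perturbations from the jumps and reduced the analysis to one differential inequality. Under the original Lyapunov assumptions, the slack in the timing conditions was shown to be unnecessary, and the gain was shown to be independent of the minimum transmission interval.

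It would be of interest to see whether such thresholds also simplify the event-triggered setting with several networks studied in \cite{Ren2021}.

\end{document}
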